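\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dpw}{dpw}
\DeclareMathOperator{\dagw}{dagw}
\DeclareMathOperator{\Kw}{Kw}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\cw}{cw}

\title{Vertex orderings and complexity measures for Friedmann's
switch-all and least-entered counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canavoi, Gr\"adel and Rabinovich showed that discrete strategy improvement is
slow even on parity games with structurally simple graphs. They proved that
Friedmann's graphs for the switch-all rule have directed pathwidth and
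entanglement at most~3, DAG-width and Kelly-width at most~4, and cliquewidth at
most~10, and that his graphs for the least-entered rule have cliquewidth at
most~9.

We give short, self-contained proofs of all these bounds by reading them off
three orderings of the vertices. In particular, the two explicit cliquewidth
constructions are replaced by a count of neighbourhoods. The count improves 10
and~9 to 9 and~8, and it applies even to linear cliquewidth. We do not treat
the bounds for five further rules that those authors announced without proof.
\end{abstract}

\section{Introduction}

In a parity game two players move a token for ever through a finite directed
graph, and the parity of the largest priority seen infinitely often decides the
winner. These games are central to model checking for the modal $\mu$-calculus.
It has long been known that they can be solved in polynomial time on graphs of
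bounded treewidth~\cite{Obd03}, entanglement~\cite{BG05},
DAG-width~\cite{BDHKO12} (hence also directed pathwidth),
Kelly-width~\cite{HK08} or cliquewidth~\cite{Obd07}.

The discrete strategy improvement algorithm of V\"oge and
Jurdzi\'nski~\cite{VJ00} applies to all parity games.
Friedmann~\cite{Fri11,FriPhD} constructed games on which it takes
super-polynomially many steps under the usual improvement rules. Canavoi,
Gr\"adel and Rabinovich~\cite{CGR12} then showed that such games occur within
the tractable classes above. They analysed the graphs $\G_n$ for the switch-all
rule and $\Z_n$ for Zadeh's least-entered rule, both defined in
Section~\ref{sec:examples}. We prove their result in the following form.

\begin{theorem}\label{thm:main}
For all $n\ge1$,
\begin{enumerate}
\item[(a)] $\dpw(\G_n)\le3$, $\dagw(\G_n)\le4$, $\Kw(\G_n)\le4$ and
$\ent(\G_n)\le3$;
\item[(b)] $\cw(\G_n)\le9$ and $\cw(\Z_n)\le8$, and the same bounds hold for
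linear cliquewidth.
\end{enumerate}
Treewidth is unbounded on the graphs $\G_n$. Treewidth and the four measures
in~(a) are unbounded on the graphs $\Z_n$.
\end{theorem}

Most of the work in~\cite{CGR12} goes into cliquewidth, for which the bounds
given there are 10 and~9. Each family is built layer by layer through an
explicit sequence of unions, edge insertions and recolourings, governed by an
invariant specific to that family. We know of no other earlier proof. Our main
simplification is that neither the operations nor the invariants need to be
designed. We list the vertices and cut the list at an arbitrary point. With at
most five exceptions in $\G_n$, and four in $\Z_n$, the vertices before the cut
are attached to those after it in only three ways. One spare colour then gives
the bounds $5+3+1$ and $4+3+1$.

The principle behind this last step is known. It is the comparison of
neighbourhood-width with linear cliquewidth, due to Gurski~\cite{Gur06} and,
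for loop-free directed graphs, to Gurski and Rehs~\cite[Lemma~5.2]{GR18}. We
include its short proof.

For (a) we keep the idea of~\cite{CGR12}, which is to reserve two cops for two
special vertices. A single list then verifies all four bounds, without
comparisons between the measures or the characterisation of entanglement one
used there. The same idea underlies Gruber's bound on directed pathwidth by
cycle rank~\cite[Lemma~8]{Gru12}. The subgraphs that witness unboundedness are
also taken from~\cite{CGR12}.

\section{The strategy improvement algorithm}

The algorithm maintains a positional strategy of Player~0. It evaluates each
vertex against a best reply of the opponent, and redirects some strategy edges
to successors of higher value, until no such switch exists. An
\emph{improvement rule} selects the switches. The \emph{switch-all} rule takes
a best successor at every vertex of Player~0 at once. The \emph{least-entered}
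rule takes an improving edge that has been switched to least often.

Theorem~\ref{thm:main} concerns only graphs. The following result is needed
just for its algorithmic consequence, Corollary~\ref{cor:slow}.

\begin{theorem}[Friedmann~\cite{Fri11,FriPhD}]\label{thm:friedmann}
For each $n\ge1$ there are a parity game on $\G_n$ and an initial strategy from
which the switch-all rule takes at least $2^n$ improvement steps.
\end{theorem}

\section{Complexity measures for directed graphs}

Graphs are finite and directed, and may have loops. A \emph{neighbour} of a
vertex is a predecessor or a successor. Five of the measures are defined by
games between a team of cops, who start outside the graph, and a robber, who
chooses his starting vertex. The robber wins all infinite plays.

\paragraph{DAG-width and treewidth.}
In each round the cops, standing on a set $C$, announce their next
placement~$C'$. The robber runs along a directed path that avoids $C\cap C'$,
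possibly of length zero, to a vertex outside~$C'$. If he cannot, he is caught.
The cops must play \emph{monotonically}: the robber must never be able to reach
a vacated vertex, that is, one in $C\setminus C'$. The DAG-width $\dagw(\G)$ is
the least number of cops that can catch him. The treewidth $\tw(\G)$ is this
number for the symmetric closure of $\G$, minus one.

\paragraph{Directed pathwidth and Kelly-width.}
If the robber is invisible, so that the placements must be fixed in advance,
the least sufficient number of cops is $\dpw(\G)+1$. If, in addition, he may
move only when his vertex belongs to $C'$, it is $\Kw(\G)$.

\paragraph{Entanglement.}
Here, in each round, either all cops stay or one of them moves to the robber's
vertex. The robber must then follow one edge to an unoccupied vertex, and is
caught if he cannot. Monotonicity is not required. The least sufficient number
of cops is $\ent(\G)$.

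\begin{lemma}\label{lem:lower}
Suppose that the graph on which one of these games is played has a nonempty set
$U$ of vertices, each with at least $q$ successors in $U$ other than itself.
Then the robber wins against fewer than $q$ cops.
\end{lemma}
\begin{proof}
He starts in $U$ and moves only when forced to. One of his $q$ successors in
$U$ is then outside the new placement, and he goes there.
\end{proof}

\paragraph{Cliquewidth.}
The cliquewidth $\cw(\G)$ is the least number of colours with which $\G$ can be
built from single coloured vertices by three operations: disjoint union,
changing colour $\alpha$ to $\beta$ everywhere, and inserting all edges from
colour $\alpha$ to colour~$\beta$. As in~\cite{CGR12}, we allow $\alpha=\beta$,
which produces loops. For \emph{linear} cliquewidth, each union must add just
one vertex.

Suppose that the vertices are listed in some order, and let $P$ be a prefix of
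the list. The \emph{type} of $u\in P$ is the pair consisting of its set of
successors outside $P$ and its set of predecessors outside~$P$.

\begin{lemma}[cf.~\cite{Gur06,GR18}]\label{lem:types}
If at most $q$ types occur in each proper prefix, then $\G$ has linear
cliquewidth at most $q+1$.
\end{lemma}
\begin{proof}
We build the subgraphs induced by the prefixes in turn, with one colour for
each type. Given a proper prefix $P$, add the next vertex $v$ in an unused
colour. Since $v\notin P$, the predecessors of $v$ in $P$ form a union of
colour classes, and so do its successors in~$P$. Hence we can insert exactly
the edges between $v$ and $P$, and a loop at $v$ if there is one. Vertices of
equal type for $P$ have equal type for $P\cup\{v\}$, so merging colours leaves
one colour for each new type.
\end{proof}

To count types we use a few subsequences of the list, called \emph{tracks}, and
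set aside the last vertex of $P$ on each track that meets~$P$. If $u\in P$ is
not set aside, then on every track through $u$ the next vertex also belongs
to~$P$.

\section{Friedmann's counterexamples}\label{sec:examples}

We take both families as they are specified in~\cite{CGR12}.

\subsection{The switch-all rule}

The graph $\G_n$ has the $10n+4$ vertices in the following table, where
$1\le i\le n$ and $1\le j\le2n$. Our $t_0$ is called $c$ in~\cite{CGR12}.
\[
\begin{array}{c|l@{\qquad\qquad}c|l}
\text{vertex}&\text{successors}&\text{vertex}&\text{successors}\\\hline
g_i&f_i,\ k_i & r&x,\ g_1,\dots,g_n\\
f_i&e_i & s&x,\ f_1,\dots,f_n\\
e_i&d_i,\ h_i & a_j&t_j\\
d_i&e_i,\ r,\ s,\ a_1,\dots,a_{2i} & t_j&t_{j-1},\ r,\ s\\
h_i&k_i & t_0&r,\ s\\
k_i&x,\ g_{i+1},\dots,g_n & x&x
\end{array}
\]
For $n\ge2q$, each of $d_{q+1},\dots,d_{2q}$ is adjacent to each of
$a_1,\dots,a_q$. So treewidth is unbounded, by Lemma~\ref{lem:lower} applied
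to the symmetric closure.

For the upper bounds, write $L_i$ for the sequence $g_i,f_i,e_i,d_i,h_i,k_i$.

\begin{theorem}\label{thm:games}
For all $n\ge1$, $\dpw(\G_n)\le3$, $\dagw(\G_n)\le4$, $\Kw(\G_n)\le4$ and
$\ent(\G_n)\le3$.
\end{theorem}
\begin{proof}
List the vertices other than $r$ and $s$ as
\[
v_1,\dots,v_m\;=\;L_1,\dots,L_n,\ a_1,\dots,a_{2n},\ t_{2n},\dots,t_0,\ x .
\]
All edges between them point forward, except for the loop at $x$ and the edges
$(d_i,e_i)$, which go back by one place.

Let four cops occupy $C_p=\{r,s,v_{p-1},v_p\}$ in round $p=1,\dots,m$, omitting
$v_0$. We claim that after round $p$ the robber is confined to
$R_p=\{v_{p+1},\dots,v_m\}$. This is clear for $p=1$. Every edge leaving $R_p$
ends in $\{r,s,v_p\}=C_p\cap C_{p+1}$. So in round $p+1$ he cannot leave $R_p$,
in particular he cannot reach the vacated vertex, and he must end in $R_{p+1}$.
Since $R_m=\emptyset$, this fixed sequence of placements catches him
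monotonically. The first three bounds follow.

For entanglement, assign three cops to the sets $\{r\}$, $\{s\}$ and
$\{e_1,\dots,e_n,x\}$. A cop moves to the robber's vertex exactly when it lies
in his set. Then $r$ and $s$ are each visited at most once, and the loop at $x$
is never used. An edge $(d_i,e_i)$ can be used only as the first move, because
a robber who enters $d_i$ comes from $e_i$, where the third cop now stands.
Thus an infinite play would eventually move only forward in a finite list,
which is impossible.
\end{proof}

\begin{theorem}\label{thm:cwG}
For all $n\ge1$, the graph $\G_n$ has linear cliquewidth at most~$9$.
\end{theorem}
\begin{proof}
List first $r,s,t_0$, then
\[
t_{2i-1},\ a_{2i-1},\ t_{2i},\ a_{2i},\ L_i\qquad\text{for } i=1,\dots,n,
\]
and finally $x$. The later neighbours of $a_j$ are exactly the later
$d$-vertices, with edges into~$a_j$. Those of $k_i$ are exactly $x$ and the
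later $g$-vertices, with edges out of~$k_i$. For the other vertices, apart from
$r,s,x$, they are as follows (omit names whose index is out of range).
\[
\begin{array}{l|c|c|c|c|c|c}
\text{vertex}&t_j&g_i&f_i&e_i&h_i&d_i\\\hline
\text{later neighbours}&a_j,\ t_{j+1}&f_i,\ k_i&e_i&d_i,\ h_i&k_i&\text{none}
\end{array}
\]
Take the three tracks
\[
(t_0,t_1,\dots,t_{2n}),\qquad (g_1,\dots,g_n),\qquad
(f_1,e_1,h_1,\dots,f_n,e_n,h_n).
\]
By the table, no neighbour of a track vertex comes after the next vertex of its
track.

In a proper prefix $P$, set aside $r$, $s$ and the last vertex on each track.
The remaining track vertices and the $d$-vertices have no neighbour
outside~$P$. The $a$-vertices share a second type, and the $k$-vertices a
third. So at most $5+3$ types occur, and Lemma~\ref{lem:types} applies.
\end{proof}

Together with Theorem~\ref{thm:friedmann}, this gives the following.

\begin{corollary}\label{cor:slow}
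In the worst case, strategy improvement with the switch-all rule takes a number
of steps exponential in the number of vertices, even on games that
simultaneously have directed pathwidth and entanglement at most~$3$, DAG-width
and Kelly-width at most~$4$, and linear cliquewidth at most~$9$.
\end{corollary}

\subsection{Zadeh's least-entered rule}

The graph $\Z_n$ is given by the next table, where $1\le i\le n$,
$j,\ell\in\{0,1\}$ and $K=\{k_1,\dots,k_n\}$. We use nothing about the run of
the algorithm on it. For that, see~\cite{FriPhD}, and~\cite{DH19} for
corrections to Friedmann's analysis of this rule.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l@{\qquad\qquad}c|l}
\text{vertex}&\text{successors}&\text{vertex}&\text{successors}\\\hline
k_i&c_i^0,\ c_i^1,\ t,\ \text{all of }K & h_i^0&t,\ k_{i+2},\dots,k_n\\
c_i^j&A_i^j & h_i^1&k_{i+1}\\
A_i^j&b_{i,0}^j,\ b_{i,1}^j,\ d_i^j & k_{n+1}&t\\
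b_{i,\ell}^j&A_i^j,\ t,\ \text{all of }K & s&t,\ \text{all of }K\\
d_i^j&h_i^j,\ s & t&t
\end{array}
\]
Lemma~\ref{lem:lower} with $U=K$ and $q=n-1$ shows that all five measures
defined by games are unbounded.

\begin{theorem}\label{thm:cwZ}
For all $n\ge1$, the graph $\Z_n$ has linear cliquewidth at most~$8$.
\end{theorem}
\begin{proof}
Write $M_i^j$ for the sequence $c_i^j,A_i^j,b_{i,0}^j,b_{i,1}^j,d_i^j,h_i^j$,
and list the vertices as
\[
s,\ t,\quad k_1,M_1^0,M_1^1,\quad\dots,\quad k_n,M_n^0,M_n^1,\quad k_{n+1}.
\]
Take the two tracks
\[
(k_1,c_1^j,A_1^j,d_1^j,h_1^j,\ \dots,\ k_n,c_n^j,A_n^j,d_n^j,h_n^j,\ k_{n+1}),
\qquad j=0,1 .
\]
In a proper prefix $P$, set aside $s$, $t$ and the last vertex on each track.
Any other $u\in P$ falls under one of three cases.
\begin{itemize}
\item $u$ is $c_i^j$, $A_i^j$, $d_i^j$ or $h_i^1$. No neighbour of $u$ comes
after the next vertex of its track, so $u$ has no neighbour outside~$P$.
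\item $u$ is $b_{i,\ell}^j$ or $h_i^0$. In the latter case $k_{i+1}\in P$.
So in both cases, outside $P$, the successors of $u$ are the vertices of
$K\setminus P$, and $u$ has no predecessors.
\item $u=k_i$ with $i\le n$. Then $c_i^0,c_i^1\in P$. So, outside $P$, the
successors of $u$ are the vertices of $K\setminus P$, and its predecessors are
these and all $b$-vertices not in~$P$.
\end{itemize}
Each case contributes one type. So at most $4+3$ types occur, and
Lemma~\ref{lem:types} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Other rules}

Table~\ref{tab:results} collects our bounds. It covers both families for
which~\cite{CGR12} gives proofs. That paper also announces bounds for
switch-best, random-edge, random-facet, least-recently-considered and snare
memorisation, without defining the graphs and with the proofs deferred. We make
no claim about those five families.

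\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
rule&$\tw$&$\dpw$&$\dagw$&$\Kw$&$\ent$&$\cw$\\\hline
switch-all&$\infty$&3&4&4&3&9 (10)\\
least-entered&$\infty$&$\infty$&$\infty$&$\infty$&$\infty$&8 (9)
\end{tabular}
\caption{Upper bounds, with $\infty$ meaning unbounded. Where the bound
of~\cite{CGR12} differs, it is shown in parentheses.}
\label{tab:results}
\end{table}

\begin{thebibliography}{99}

\bibitem{BDHKO12}
D.~Berwanger, A.~Dawar, P.~Hunter, S.~Kreutzer and J.~Obdr\v{z}\'alek.
The DAG-width of directed graphs.
\emph{J. Combin. Theory Ser. B} 102, 2012.

\bibitem{BG05}
D.~Berwanger and E.~Gr\"adel.
Entanglement -- a measure for the complexity of directed graphs with
applications to logic and games.
In \emph{LPAR 2004}, Springer, 2005.

\bibitem{CGR12}
F.~Canavoi, E.~Gr\"adel and R.~Rabinovich.
The discrete strategy improvement algorithm for parity games and complexity
measures for directed graphs.
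In \emph{GandALF 2012}. arXiv:1210.2459.

\bibitem{DH19}
Y.~Disser and A.~V. Hopp.
On Friedmann's subexponential lower bound for Zadeh's pivot rule.
In \emph{IPCO 2019}.

\bibitem{Fri11}
O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration
algorithms.
\emph{Log. Methods Comput. Sci.} 7(3), 2011. arXiv:1106.0778.

\bibitem{FriPhD}
O.~Friedmann.
\emph{Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear
Programs}. PhD thesis, LMU Munich, 2011.

\bibitem{Gru12}
H.~Gruber.
Digraph complexity measures and applications in formal language theory.
arXiv:1111.5357, 2011.

\bibitem{Gur06}
F.~Gurski.
Linear layouts measuring neighbourhoods in graphs.
\emph{Discrete Math.} 306, 2006.

\bibitem{GR18}
F.~Gurski and C.~Rehs.
Comparing linear width parameters for directed graphs.
arXiv:1812.06653, 2018.

\bibitem{HK08}
P.~Hunter and S.~Kreutzer.
Digraph measures: Kelly decompositions, games, and orderings.
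\emph{Theoret. Comput. Sci.} 399, 2008.

\bibitem{Obd03}
J.~Obdr\v{z}\'alek.
Fast mu-calculus model checking when tree-width is bounded.
In \emph{CAV 2003}.

\bibitem{Obd07}
J.~Obdr\v{z}\'alek.
Clique-width and parity games.
In \emph{CSL 2007}.

\bibitem{VJ00}
J.~V\"oge and M.~Jurdzi\'nski.
A discrete strategy improvement algorithm for solving parity games.
In \emph{CAV 2000}.

\end{thebibliography}
\end{document}
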